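# Uninformative Features Set the Convergence Rate of Density Estimation Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density estimation tree (DET) reports, on each leaf, the fraction of the sample in that leaf divided by its volume. Ram and Gray conjectured that DETs converge at rate $o(N^{-2/3})$ on univariate data, and that their handling of uninformative features lets them beat histograms in higher dimensions. We show that the first statement fails for every way of choosing the tree. We then determine the effect of uninformative features. For a smooth density on the $d$-dimensional cube that depends on one coordinate, the smallest integrated squared error of any DET is

$$N^{-1+\Theta(1/\log d)}.$$

A fixed number of pure noise features therefore improves the exponent of convergence. For smoothness $s>1$, a DET computed from the data alone attains the minimax rate $N^{-2s/(2s+1)}$ when $d\ge e^{Cs}$, and no DET attains it when $d\le e^{cs}$.

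**Keywords:** decision trees, density estimation, rates of convergence

## 1. INTRODUCTION

Ram and Gray [1] introduced DETs as an interpretable alternative to kernel density estimators. They asked for a convergence rate that would measure the accuracy given up in exchange. We answer this question for the whole family of DETs when one feature is informative.

**The usual calculation.** A histogram with $k$ bins has variance of order $k/N$. On a smooth, nonconstant univariate density its squared bias is at least of order $k^{-2}$. The resulting rate is $N^{-2/3}$, however smooth the density is. This suggests that trees cannot use more than one derivative, and that a split on an uninformative feature only wastes data.

**What it misses.** The variance is $k/N$ when the partition is independent of the counts. A tree that sees the data can cut exactly where both sides have the same sampling error per unit volume. Such a cut adds no variance. The informative feature soon runs out of these cuts, but a split on a noise feature creates new ones.

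### 1.1 Rates of Convergence

Let $f$ be a positive, nonconstant, continuously differentiable density on the cube that depends on one coordinate. We prove that there are absolute constants $c,C>0$ such that, for every fixed $d\ge2$ and with probability tending to one,

$$N^{-1+c/\log d}\ \le\ \inf_T\int(\hat f_T-f)^2\ \le\ N^{-1+C/\log d}.$$

The infimum ranges over all trees, including those chosen with knowledge of both the sample and $f$. For $d=1$ it has order $N^{-2/3}$. As Table 1 shows, $\log d$ plays for a tree the role that the order of the kernel plays for a kernel estimator.

**Table 1: Best rates with one informative feature**

| Estimator | Rate | Usable smoothness |
|---|---|---|
| Regular histogram | $N^{-2/3}$ | $1$ |
| Kernel of order $s$ | $N^{-2s/(2s+1)}$ | $s$ |
| Best DET, no noise features | $N^{-2/3}$ | $1$ |
| Best DET, $d-1$ noise features | $N^{-1+\Theta(1/\log d)}$ | $\Theta(\log d)$ |

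### 1.2 Overview

Section 2 reviews earlier work. Section 3 constructs the tree and turns it into an estimator. Section 4 proves the lower bounds. Section 5 discusses limitations.

## 2. FURTHER RELATED WORK

The rate $N^{-2/3}$ is classical for fixed bins [2] and for optimally varying deterministic bins [3]. Data-dependent partitions are consistent under general conditions [4]. Optimized trees are minimax, up to logarithms, for smoothness at most one [5, 6]. The recent analysis of Xu, Ghosh and Tan [6] stops there on the ground that trees cannot use more.

The closest lower bound is due to Tan, Agarwal and Yu [7]. They prove that *honest* regression trees, whose partition is independent of the averaged sample, cannot beat $N^{-2/(r+2)}$ on additive models with $r$ informative features. Our upper bound shows that the density analogue fails without honesty. Our lower bounds need no such assumption.

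Forests can use more smoothness by averaging [8], and noise features can regularize a forest [9]. The gain here occurs in a single tree, by a different mechanism.

Several ideas in the proofs come from elsewhere. Avoiding bad boxes by choosing split directions resembles the dyadic tiling problem of Angel et al. [10], where the bad boxes are independent. We treat dependent ones by a multiscale argument in the style of Gács [11]. The accumulation of transport cost over scales goes back to Ajtai, Komlós and Tusnády [12]. Fitting a tree to a better estimator follows Breiman and Shang [13], and our use of code lengths follows Barron and Cover [14].

## 3. TREES WITH UNINFORMATIVE FEATURES

### 3.1 The Estimator and Its Noise

Write points of $\mathcal X=(0,1]^d$ as $(t,y)$, with $y\in\mathcal Y=(0,1]^{d-1}$. A *box* $R$ is a product of intervals open on the left and closed on the right. Its volume is $|R|$, and its *width* $\operatorname{wid}R$ is the length of its $t$-side.

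Let $\mathcal F_L$ be the class of $L$-Lipschitz densities that depend only on $t$ and satisfy $1/L\le f\le L$. Put $F(R)=\int_Rf$, and let $\mu(R)$ count the observations in $R$. The letters $c,C$ denote absolute constants. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $d$ and $L$, and in Section 4 on $f$.

**Definition 1** [1]. *For a tree $T$ of axis-parallel cuts of $\mathcal X$, the DET $\hat f_T$ equals $\mu(l)/(N|l|)$ on each leaf $l$. Its error is $\operatorname{ISE}(T)=\int(\hat f_T-f)^2$.*

A tree rooted at the bounding box of the sample, as in [1], is a limit of such trees with empty outer leaves. Our lower bounds therefore cover it.

In the proofs, $\mu$ is a Poisson process of intensity $Nf$. Conditioning on $\mu(\mathcal X)=N$ recovers the IID sample and multiplies failure probabilities by at most $3\sqrt N$. With $W=(\mu-NF)/\sqrt N$,

$$\operatorname{ISE}(T)\le L^2\sum_l|l|(\operatorname{wid}l)^2+\frac1N\sum_l\frac{W(l)^2}{|l|}.\tag{1}$$

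**Definition 2.** *A cut is* neutral *if $W(\cdot)/|\cdot|$ has the same value on both children.*

Neutral cuts leave the second sum in (1) unchanged. To find them we use an elementary fact: a right-continuous function whose jumps are all upward has an exact zero between any positive value and any later negative value.

A *pattern* is a bounded additive function on boxes, with the supremum norm. Let $\alpha_R:\mathcal X\to R$ be the coordinatewise increasing affine map. The pattern and the *bridge* of $R$ are

$$W_R=\frac{W\circ\alpha_R}{\sqrt{F(R)}},\qquad B_R(s)=W_R((0,s]\times\mathcal Y)-sW_R(\mathcal X).$$

Neutral $t$-cuts correspond to zeros of $B_R$.

**Lemma 1.** *For a Borel set $O$ and $0\le\lambda\le\sqrt N$,*

$$\mathbb E\exp\Big(\lambda\sup_{\text{boxes }S}|W(S\cap O)|\Big)\le\exp\big(Cd+C\lambda^2F(O)\big).$$

*Proof.* Put $n=\mu(O)$, $v=NF(O)$ and $x=\lambda/\sqrt N$. Boxes have VC dimension $2d$. Hence, given $n$, the variable

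$$V=\sup_S\big|\mu(S\cap O)-nF(S\cap O)/F(O)\big|$$

has mean at most $C\sqrt{dn}$ [15]. The bounded differences inequality gives $\mathbb E[e^{xV}\mid n]\le e^{Cd+x^2n}$. The claim follows from $\sqrt N\sup_S|W(S\cap O)|\le V+|n-v|$, together with $x^2n\le x^2v+x|n-v|$ and $\mathbb Ee^{2x|n-v|}\le2e^{5x^2v}$. ∎

If $\operatorname{wid}R\to0$ and $N|R|\to\infty$, then $W_R$ converges in law, in the supremum norm, to Gaussian white noise $Z$. For constant $f$ this is the functional central limit theorem [16]. In general one first removes an independent Poisson process of relative mass $o(1)$, which is negligible by Lemma 1. Passing to the limit, Lemma 1 also holds for $Z$, for every box $O$ and every $\lambda\ge0$, with $|O|$ in place of $F(O)$.

### 3.2 Tree Construction

Assume that $d$ exceeds a large absolute constant. Divide the noise features into four groups of size at least $d/5$. Put $\Lambda=\lfloor c_0\log d\rfloor$, where the small constant $c_0$ is fixed in Lemma 3.

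Divide $[0,1]$ into $\Lambda$ equal cells. The *bump* on a cell equals 1 there and falls linearly to 0 across the two adjacent cells. For $1\le m\le15$ let $H_m=[\frac m{16}-\frac1{64},\frac m{16}+\frac1{64}]$. A *target* is either $0$ or a function

$$\phi=6\sum_{m=1}^{15}(-1)^m\psi_m,$$

where $\psi_m$ is the bump on a cell meeting $H_m$. There are at most $\Lambda^{15}+1$ targets. Each vanishes at 0 and 1 and satisfies $\int\phi^2\le C/\Lambda$ and $\int\phi'^2\le C\Lambda$.

For a pattern $w$ and a noise feature $i$, define

$$\mathcal K_iw(s,\tau)=w\big((0,s]\times\{y_i\le\tau\}\big)-\tau\,w\big((0,s]\times\mathcal Y\big).$$

**Definition 3.** *A box $R$ is* rich *if, for every group and every target $\phi$, some feature $i$ in the group satisfies*

$$\mathcal K_iW_R(1,\tfrac12-\tfrac1\Lambda)>0>\mathcal K_iW_R(1,\tfrac12+\tfrac1\Lambda),\tag{2}$$

$$|\mathcal K_iW_R(s,\tau)-\phi(s)|\le C_1\Lambda^{-1/2}\quad\text{for all }s\text{ and }|\tau-\tfrac12|\le\tfrac1\Lambda.\tag{3}$$

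The absolute constant $C_1$ is also fixed in Lemma 3.

**Splitting.** A *step* on a rich box $R$, using a prescribed group, has three parts.

1. If $\|B_R\|_2>1$, take $\phi=0$. Otherwise choose $s_m\in H_m$ with $|B_R(s_m)|<6$, which is possible since $|H_m|=1/32$. Take the target whose bumps sit on cells containing these points.

2. Take the feature $i$ supplied by richness. By (2), $\mathcal K_iW_R(1,\tau)=0$ for some $\tau$ within $1/\Lambda$ of $1/2$, so $\tau\in[0.4,0.6]$. Cut there. This cut is neutral. With $\mathcal K=\mathcal K_iW_R(\cdot,\tau)$, the two halves have bridges

$$\frac{\tau B_R+\mathcal K}{\sqrt\tau},\qquad\frac{(1-\tau)B_R-\mathcal K}{\sqrt{1-\tau}}.\tag{4}$$

3. If $\phi\ne0$, both bridges alternate in sign along $s_1,\dots,s_{15}$, by (3). Cut each half in $t$ at a zero in each of the seven gaps where its bridge passes from positive to negative. Each resulting box has between $1/32$ and $1/4$ of the width of $R$.

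A step uses only neutral cuts and adds at most four binary levels. It multiplies volumes by factors in $[1/80,0.6]$.

**Lemma 2.** *For a suitable $\beta=C/\Lambda$, put $U(R)=(\operatorname{wid}R)^2(\|B_R\|_2^2+\beta)$. If $\operatorname{wid}R=o(1)$ and $N$ is large, the boxes $R'$ produced by a step satisfy $\sum U(R')\le(1+2\beta)U(R)$.*

*Proof.* The squares of the functions in (4) add up to $B_R^2+\mathcal K^2/(\tau(1-\tau))$. By (3) and the bound on $\int\phi^2$, we can choose $\beta$ so that the last term has integral at most $\beta/2$.

Neutral $t$-cuts preserve $\sum(\operatorname{wid})^2\|B\|_2^2$ exactly when $f$ is constant, and up to a factor $1+o(1)$ in general. Therefore

$$\sum(\operatorname{wid}R')^2\|B_{R'}\|_2^2\le(1+o(1))(\operatorname{wid}R)^2\big(\|B_R\|_2^2+\beta/2\big).$$

If $\|B_R\|_2\le1$, then $\sum(\operatorname{wid}R')^2\le\frac12(\operatorname{wid}R)^2$, so $U$ grows by a factor at most $1+o(1)$. Otherwise $\sum(\operatorname{wid}R')^2=2(\operatorname{wid}R)^2$, and the factor is at most $1+\frac32\beta$. ∎

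### 3.3 Looking Ahead

For fixed $d$, the probability that a box is rich does not tend to one. We must choose the groups so that every step, on every branch, meets a rich box.

Put $\kappa=d^{-8}$. The *rounding* $\bar R$ of $R$ enlarges each side $I$ outward to the grid whose mesh is the power of two in $(\kappa|I|/2,\kappa|I|]$.

**Lemma 3.** *There is a set $\mathcal G$ of continuous patterns with $\Pr(Z\notin\mathcal G)\le e^{-\sqrt d}$ and the following property. If $\operatorname{wid}R=o(1)$, $N$ is large and $\operatorname{dist}(W_{\bar R},\mathcal G)<3/d$, then $R$ is rich.*

*Proof.* The processes $\mathcal K_iZ$ are independent, being integrals of $Z$ against orthogonal functions. Each is a Brownian motion in $s$ and a Brownian bridge in $\tau$. Write

$$\mathcal K_iZ(s,\tau)=2\min(\tau,1-\tau)X(s)+X'(s,\tau),$$

where $2X$ is a standard Brownian motion and $X'$ is independent of $X$.

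For Brownian motion $\mathsf b$ and $\phi(0)=0$, the Cameron–Martin and small ball inequalities [17] give

$$\Pr(\|\mathsf b-\phi\|_\infty\le r)\ge c\exp\Big(-Cr^{-2}-\tfrac12\int\phi'^2\Big).$$

So, for every target, $\|X-\phi\|_\infty\le\Lambda^{-1/2}$ with probability at least $e^{-C\Lambda}$.

The variables $X'(1,\frac12\pm\frac1\Lambda)$ are independent centered normals of variance at least $1/(2\Lambda)$. By Brownian scaling, the supremum of $|X'|$ over $|\tau-\frac12|\le\frac1\Lambda$ has mean at most $C\Lambda^{-1/2}$. Hence, with probability at least $c$, that supremum is at most $C'\Lambda^{-1/2}$ and

$$X'(1,\tfrac12-\tfrac1\Lambda)\ge2\Lambda^{-1/2},\qquad X'(1,\tfrac12+\tfrac1\Lambda)\le-2\Lambda^{-1/2}.$$

Take $C_1=C'+3$. On these two events $Z$ satisfies (2) and (3) with slack $\Lambda^{-1/2}$. For small $c_0$ their joint probability is at least $d^{-1/4}$. The probability that some group and target lack such a feature is thus at most $4(\Lambda^{15}+1)e^{-d^{3/4}/5}$.

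Let $\mathcal G$ consist of the continuous patterns $w$ that satisfy three conditions:

- every group and target have a feature satisfying (2) and (3) with this slack;
- $\|w\|\le d$;
- $|w(S)|\le d^{-3}$ for every box $S$ with a side of length at most $\kappa$.

Each box in the last condition lies in one of $d/\kappa$ slabs of volume at most $2\kappa$. By Lemma 1, $Z$ violates the last two conditions with probability at most $e^{-cd^2}$. This proves the probability bound.

Now suppose $\|W_{\bar R}-w\|<3/d$ with $w\in\mathcal G$. We have $W_R=\rho\,W_{\bar R}\circ\alpha$, where $\alpha$ moves each coordinate by at most $\kappa$ and $1\le\rho\le1+3d\kappa$. Moving one face at a time gives $\|w\circ\alpha-w\|\le2d^{-2}$, so $\|W_R-w\|\le4/d$. This changes $\mathcal K_i$ by at most $8/d$, which is less than the slack. ∎

A *barrier* is a finite rooted tree whose nodes have positions in $\mathbb Z^3$. An internal node at $z$ has 27 children, one at each point of $z+\{-1,0,1\}^3$. Put $a=10^7$ and $b=4a$.

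**Lemma 4.** *Suppose every leaf of a barrier has depth at least $2(2a)^k$. Give a word $\sigma$ over $\{1,\dots,b\}$ of length at most $k$ the level $k-|\sigma|$. There are nodes $w_\sigma$ such that:*

1. *words of level 0 index leaves;*
2. *if $\sigma$ has level $j+1$, each $w_{\sigma i}$ lies at most $4a(2a)^j$ edges below $w_\sigma$;*
3. *if two words of level 0 have a longest common prefix of level $j+1$, their positions are at least $a^j$ apart in the maximum norm.*

*Proof.* We first show how to coarsen a barrier. Tile $\mathbb Z^3$ by blocks of side $a$. For $z,z'$ in equal or adjacent blocks, the *route* from $z$ to $z'$ is

$$z+\lfloor i(z'-z)/(2a)\rfloor,\qquad0\le i\le2a.$$

Its increments lie in $\{-1,0,1\}^3$. Call $z$ *free* for a set $P$ if, in each of the 27 blocks around $z$, more than half of the points are reached by routes that avoid $P$.

At most $|P|(2a+1)(4a)^3$ routes meet $P$, and a point that is not free starts at least $a^3/2$ of them. So if $|P|\le a^2/800$, fewer than $a^3/2$ points are not free.

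Let $P_i(w)$ be the set of positions of leaves at most $i$ edges below $w$. Call $w$ *safe* if its position is free for $P_{2a}(w)$. The root is safe when all leaves have depth greater than $2a$.

Suppose $w$ is safe and $|P_{4a}(w)|\le a^2/800$. Each of the 27 blocks then contains a point that is free for $P_{4a}(w)$ and is reached by a route avoiding $P_{2a}(w)$. Following that route down the tree leads to a node $w'$. This node is safe, because $P_{2a}(w')\subset P_{4a}(w)$. Make these 27 nodes the children of $w$ in a new barrier, with positions $\lfloor z/a\rfloor$. Safe nodes with $|P_{4a}(w)|>a^2/800$ become its leaves.

If the old leaves have depth at least $D$, the new ones have depth at least $D/(2a)-2$. After $j$ coarsenings the depth is at least $2(2a)^{k-j}-4$, so we can coarsen $k$ times.

Let $w_\emptyset$ be any leaf of the last barrier. A leaf of barrier $j+1$ has, within $4a$ edges of barrier $j$, leaves at more than $a^2/800$ distinct positions. At least $b$ of these positions are congruent modulo 14. Select $b$ such leaves and recurse. This gives properties 1 and 2.

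In the original coordinates, selected siblings of level $j$ are at least $13a^j$ apart. Their selected descendants stay within $\sum_{i<j}(4a+1)a^i\le5a^j$ of them. This gives property 3. ∎

**Generations.** Let $k$ be the largest integer with $(3a)^k\le\log N$, and put $D=2(2a)^k$. Then

$$D\to\infty,\qquad D=o(\log N),\qquad b^k/\log N\to\infty,\qquad(2b)^k\le(\log N)^{1.1}.$$

Let $2^{-\ell_\gamma(R)}$ be the product of the sides of $R$ in group $\gamma$. For $z\in\mathbb Z^3$ put $z_4=-z_1-z_2-z_3$. A *state* is a triple $(R,n,z)$, and the initial state is $(\mathcal X,0,0)$.

A *move* $v\in\{-1,0,1\}^3$ sets $z'=z+v$. For $\gamma=1,\dots,4$ in turn, it applies steps using group $\gamma$ to each resulting box until

$$\ell_\gamma\ge5(n+1)+z'_\gamma.$$

A box of volume at most $N^{-1}\log^3N$ becomes a leaf at once. The remaining boxes $R'$ give states $(R',n+1,z')$. The move *fails* if it calls for a step on a box that is not rich.

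During the first $D$ generations, each step is replaced by two midpoint cuts, one in a fixed feature of the group and one in $t$. These generations cannot fail, and all later boxes have width at most $2^{-D}$.

A move takes at most 44 steps on each branch. Every box it meets satisfies

$$|\ell_\gamma-5n-z_\gamma|\le10.\tag{5}$$

Every branch ends within $\log N$ generations. Call a state *solvable* if some move succeeds and produces only solvable states.

**Lemma 5.** *The initial state is solvable, except with probability smaller than every power of $1/N$.*

*Proof.* Suppose it is not solvable. We build a barrier from unsolvable states. A state is a leaf if one of its moves fails. Otherwise each move produces an unsolvable state, which we take as a child. All leaves have depth at least $D$.

Apply Lemma 4. For each of the $b^k$ selected leaves, record the rounding of a box on which a move fails. By Lemma 3, every recorded pattern is at distance at least $3/d$ from $\mathcal G$. We bound the probability that such a list exists.

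*Counting lists.* The paths to the recorded boxes cover at most

$$\log N+\sum_{j<k}b^{k-j}\,4a(2a)^j+b^k\le Cb^k$$

generations. A step changes at most two sides, each by a bounded factor. Given the rounding before a step, there are thus at most $d^C$ possible roundings after it. So the list belongs to a deterministic family of size at most $d^{Cb^k}$.

*Overlaps.* Say that two entries *separate at level $j$* if the longest common prefix of their words has level $j+1$. Let their states have generations $n\le n'$ and positions $z,z'$. The four coordinates of $z'-z$ sum to zero, so one of them is at least $a^j/3$. By (5), the recorded boxes satisfy

$$|Q\cap Q'|\le C2^{-a^j/3}\max(|Q|,|Q'|).\tag{6}$$

Let $j_0$ be the least integer with $a^{j_0}\ge\log^2d$. Keep one entry below each word of level $j_0$. This leaves $m=b^{k-j_0}$ boxes, and $b^k\le Cm\log^4d$. Fix a list, and number its retained boxes $Q_1,\dots,Q_m$ by increasing volume.

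Consider a point of $Q_i$ that also lies in earlier boxes. Assign it to $O_{ij}$, where $j\ge j_0$ is the highest level at which $Q_i$ separates from one of those boxes. The *private parts* $Q_i\setminus\bigcup_jO_{ij}$ are disjoint. By (6),

$$F(O_{ij})\le Cb^{j+1}2^{-a^j/3}F(Q_i)\le2^{-a^j/4}F(Q_i).$$

If $Q_i$ and $Q_{i'}$ separate above level $j$, then $O_{ij}$ and $O_{i'j}$ are disjoint. So for fixed $j$, the variables

$$V_{ij}=F(Q_i)^{-1/2}\sup_S|W(S\cap O_{ij})|$$

fall into independent families of size at most $b^{j+1}$.

Put $V_i=\sum_jV_{ij}$ and $q_j=(2b)^{j+1}$. Apply Hölder's inequality with exponent $2^{j+1}$ across levels and exponent $b^{j+1}$ within families. Lemma 1 applies because $d^3q_j\le\sqrt{NF(Q_i)}$. For any index set $\mathcal I$ and large $d$,

$$\mathbb E\,e^{d^3\sum_{i\in\mathcal I}V_i}\le\exp\Big(C|\mathcal I|\sum_{j\ge j_0}\big(d/q_j+d^6q_j2^{-a^j/4}\big)\Big)\le e^{d|\mathcal I|}.\tag{7}$$

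*The probability of a list.* Let $E_i$ be the event that the contribution of the private part to $W_{Q_i}$ is at distance at least $2/d$ from $\mathcal G$. These events are independent. Weak convergence, Lemma 3 and (7) give, uniformly for large $N$,

$$\Pr(E_i)\le\Pr\big(\operatorname{dist}(W_{Q_i},\mathcal G)\ge1/d\big)+\Pr(V_i>1/d)\le3e^{-\sqrt d}.$$

If the list is realized, then for each $i$ either $E_i$ occurs or $V_i>1/d$. One alternative holds for at least half of the indices. The probability is therefore at most

$$2^m(3e^{-\sqrt d})^{m/2}+e^{dm-d^2m/2}\le e^{-m\sqrt d/3}.$$

There are at most $e^{Cm\log^5d}$ lists, so the total probability is at most $e^{-m}$. Finally, $m/\log N\to\infty$. ∎

### 3.4 Asymptotic Properties

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $f\in\mathcal F_L$ and $N\ge N_0(d,L)$. With probability at least $1-1/N$, some tree satisfies*

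$$\operatorname{ISE}(T)\le N^{-1+C/\log d}.$$

*It has depth at most $8\log N$, and its leaves have volume at least $1/N$.*

*Proof.* For $d$ below an absolute constant, enlarge $C$ and use the tree with one leaf. Otherwise take the tree supplied by Lemma 5. Each branch has at most $2\log N$ steps, which gives the depth bound. The volume bound follows from the stopping rule.

The boxes of generation $D$ belong to a deterministic family of $N^{o(1)}$ boxes of volume $N^{-o(1)}$. By Lemma 1 they all have $\|W_R\|\le\log N$, except with probability smaller than every power of $1/N$. On that event, both $\sum W(R)^2/|R|$ and $\sum U(R)$ are at most $N^{o(1)}$ in generation $D$.

All later cuts are neutral, so the second term of (1) is at most $N^{-1+o(1)}$. Lemma 2 gives

$$\sum_l(\operatorname{wid}l)^2\le\beta^{-1}\sum_lU(l)\le N^{4\beta+o(1)}.$$

Since $|l|\le N^{-1}\log^3N$, the first term of (1) is at most $N^{-1+4\beta+o(1)}$. Finally, $\beta\le C/\log d$. ∎

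**Learning the tree.** The construction uses $f$, but an estimator need not. Given a pilot estimate $\tilde f$, choose $\hat T$ to minimize $\|\hat f_T-\tilde f\|_2$. Equivalently, minimize

$$\sum_l\Big(\frac{\mu(l)^2}{N^2|l|}-\frac{2\mu(l)}{N|l|}\int_l\tilde f\Big).$$

This is the criterion of [1], with the pilot replacing the empirical measure in the cross term.

We minimize over trees of depth at most $8\log N$ whose cuts lie at data coordinates or at multiples of $N^{-5}$. Dynamic programming over boxes does this in $N^{O(d)}$ operations. Moving each cut of Theorem 1 down to an allowed position preserves all counts. It changes the estimator by $O(N^{-2})$ in squared norm.

For $s\ge1$, let $\mathcal H^s$ contain the densities that depend on one unknown coordinate, take values in $[\frac12,2]$, and lie in the Hölder ball of order $s$ and radius 2. Its minimax risk has order $N^{-2s/(2s+1)}$ [18].

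**Corollary 1.** *If $\log d\ge C(2s+1)$, then for a suitable pilot*

$$\sup_{f\in\mathcal H^s}\mathbb E\operatorname{ISE}(\hat T)=O(N^{-2s/(2s+1)}).$$

*Proof.* Use the empirical projection onto sums of univariate piecewise polynomials of degree less than $s$, on $\lceil N^{1/(2s+1)}\rceil$ equal intervals in each coordinate. Its squared bias and variance are both $O(N^{-2s/(2s+1)})$. For every allowed tree $T$,

$$\|\hat f_{\hat T}-f\|_2\le2\|\tilde f-f\|_2+\|\hat f_T-f\|_2.$$

Use the tree of Theorem 1 when it exists, and the tree with one leaf otherwise. ∎

Noise features also help when several features are informative.

**Corollary 2.** *Let $f$ be $L$-Lipschitz, take values in $[1/L,L]$ and depend on $r<d$ coordinates. If $\varepsilon=C/\log(d-r+1)<1$, then*

$$\mathbb E\inf_T\operatorname{ISE}(T)=O\big(N^{-2(1-\varepsilon)/(r+1)}\big).$$

*This beats the histogram rate $N^{-2/(r+2)}$ when $\varepsilon<1/(r+2)$.*

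*Proof.* Cut $r-1$ informative coordinates along a grid of mesh $\eta\asymp N^{-1/(r+1)}$. In each resulting tube, condition on the count and apply Theorem 1 to the marginal of the other coordinates. The grid adds squared bias $O(\eta^2)$, and the tube counts add variance $O((N\eta^{r-1})^{-1})$. The subtrees add $O((N\eta^{r-1})^{-1+\varepsilon})$. ∎

## 4. LOWER BOUNDS

Throughout this section, $f\in\mathcal F_L$ is continuously differentiable and not constant.

### 4.1 Univariate Data

**Theorem 2.** *Let $d=1$. There is $c_f>0$ such that, with probability tending to one, every tree has $\operatorname{ISE}(T)\ge c_fN^{-2/3}$.*

*Proof.* Take an interval on which $|f'|$ is bounded away from zero. Divide it into blocks of length $3\delta$, where $\delta=N^{-1/3}$. Call a block *steep* if $W((x,x'])\ge\sqrt\delta$ for all $x$ in its first third and $x'$ in its last third.

These events are independent, and by Donsker's theorem their probabilities are bounded below. So a fixed fraction of the blocks are steep, except with probability exponentially small in $N^{1/3}$.

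Consider any tree and any steep block. If an outer third contains no cut, then $\hat f_T$ is constant there, and the block contributes at least a fixed multiple of $\delta^3=1/N$. Otherwise there are cuts $x,x'$ in the two outer thirds, and

$$\int_x^{x'}(\hat f_T-f)=W((x,x'])/\sqrt N\ge\sqrt{\delta/N}.$$

By Cauchy–Schwarz, the block then contributes at least $1/(3N)$. Summing over the steep blocks finishes the proof. ∎

### 4.2 Any Number of Features

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $d\ge2$ and large $N$, with probability at least $1-1/N$ every tree satisfies*

$$\operatorname{ISE}(T)\ge N^{-1+c/\log d}.$$

A DET spreads each observation evenly over its leaf. The resulting flow of mass in the $t$ direction vanishes across every $t$-cut. We show that creating these zeros forces the flow to grow, by an average factor of at least $1+c/\log d$ per scale.

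**Setup.** Adding noise features enlarges the family of trees, so we may assume that $d$ exceeds a large absolute constant. Put

$$\theta=1/\log d,\qquad p=2-2\theta,\qquad\varepsilon=c_1\theta,$$

where $c_1\le1/20$ is chosen at the end. Let $M=2^K$ lie between $C_*\log d$ and $2C_*\log d$, where the absolute constant $C_*$ is fixed in Lemma 6. For large $d$ we have $p\ge3/2$ and $M^{1/p}\le e\sqrt M$.

Choose a dyadic interval $I_0$ on which $f$ varies by a factor at most 2, and near which $|f'|$ is bounded away from zero. We work in the slab $I_0\times\mathcal Y$. In this subsection, normalize $W$ by $\sqrt{N'}$, where $N'=N\inf_{I_0}f$. Its variance on a subset of the slab then lies between the volume and twice the volume.

The *tent* on an interval is the triangular function of height 1 supported on it. Outside an event of probability $2N^{-2}$, two statements hold.

- **(U1)** Every box satisfies $W(S)^2\le O(\log N)(|S|+N^{-1}\log N)$. This follows from Bernstein's inequality on a grid of mesh $1/N$.
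- **(U2)** Divide $I_0$ into $\lceil N^{2\varepsilon}\rceil$ equal intervals. The sum of $|\int\psi(t)\,dW|$ over their tents $\psi$ is at least a fixed multiple of $N^\varepsilon$. This follows from independence, the central limit theorem and Hoeffding's inequality.

Let $\Omega_0$ be the event that both hold and some tree has $\operatorname{ISE}<N^{-1+\varepsilon}$. It suffices to derive a contradiction from $\Pr(\Omega_0)\ge N^{-2}$.

On $\Omega_0$, select such a tree measurably, which is possible because rational cuts suffice. Write $\mathbb E_0$ for expectation given $\Omega_0$, and set $\|\varphi\|_p^p=\mathbb E_0\int_{I_0\times\mathcal Y}|\varphi|^p$.

**The flow.** The signed measure

$$\nu=(\mu-N\hat f_T\,dx)/\sqrt{N'}=W+g\,dx$$

has mass zero on every node, and $\int g^2=O(N^\varepsilon)$. On a leaf $(t_l,t_l']\times J_l$ define

$$h(t,y)=\nu((t_l,t]\times J_l)/|J_l|.$$

Then $|h|\le O(\sqrt N)\,\hat f_T\operatorname{wid}l$. A leaf meeting the slab contributes at least a fixed multiple of $|l|(\operatorname{wid}l)^2$ to the error. Since $\hat f_T\le L+|\hat f_T-f|$, we obtain

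$$\|h\|_2^2=O(N^\varepsilon).\tag{8}$$

For any node $(t_R,t_R']\times J$ and any $t$ in its range, summing over its leaves gives

$$\int_Jh(t,y)\,dy=\nu((t_R,t]\times J).\tag{9}$$

**Strips.** For a dyadic interval $I\subset I_0$, consider the minimal nodes whose $t$-range contains $I$. Their cross-sections $J$ form a tree partition of $\mathcal Y$, which is refined when $I$ shrinks. Call the sets $I\times J$ *strips*. Each minimal node is either a leaf or has a $t$-cut inside $I$.

Let $h_j$ be the average of $h$ over $y$ within each strip with $|I|=\delta=2^{-j}$. By (9), the increments of $h_j$ along a strip are $\nu(\cdot\times J)/|J|$. Also by (9), $h_j$ has a zero on every strip whose node is not a leaf.

We use only levels with $N^{-1/5}\le\delta\le N^{-1/10}$. Apply (9) at the root and integrate by parts against the tents of (U2). Since $\int|g|=O(N^{\varepsilon/2})$, this gives

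$$\|h_j\|_p\ge\mathbb E_0\int_{I_0}|\nu((0,t]\times\mathcal Y)|\,dt\ge c_fN^{-\varepsilon}.\tag{10}$$

Fix a level. Let $u=d^{-m_*}$ be the smallest integer power of $d$ that is at least $\log^2N/(N\delta)$. Call a strip *thick* if $|J|\ge u\log^4N$, and *thin* otherwise.

On a leaf of volume less than $1/(2LN)$, the estimator is either 0 or greater than $2L$. Any other leaf meeting a thin strip has width at least $\delta N^{-o(1)}$. A leaf that is the node of a strip has width at least $\delta$. So the thin strips and the strips whose node is a leaf have total volume at most

$$N^{-1+\varepsilon+o(1)}\delta^{-2}\le N^{-1/2}.\tag{11}$$

Divide $I$ into $M$ equal intervals $I_q$, with tents $\psi_q$. For $E\subset\mathcal Y$ define

$$\mathsf A(E)^2=\sum_q\sup_{I'\subset I_q}W(I'\times E)^2,\qquad\mathsf B(E)^2=\sum_q\Big(\int_{I\times E}\psi_q\,dW\Big)^2,$$

where $I'$ ranges over intervals. Both are seminorms of the restricted measure. Since a tent is an average of indicators of intervals, $\mathsf B\le\mathsf A$. The next lemma gives a converse, whatever the tree.

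**Lemma 6.** *Regard $\mathsf A(J)/|J|$ and $\mathsf B(J)/|J|$ as functions that are constant on thick strips and zero on thin ones. Then*

$$\big\|\mathsf A(J)/|J|\big\|_p\le C\big\|\mathsf B(J)/|J|\big\|_p+CN^{-\theta/4}.$$

*Proof.* Sums over $J$ range over the strips of all intervals $I$ of this level. Put

$$S=\mathbb E_0\sum_{J\text{ thick}}|J|^\theta,\qquad S'=S+\delta^{\theta-2}N^{-\theta/2}.$$

A function equal to $x_J\sqrt{\delta/|J|}$ on thick strips and zero elsewhere has $p$-th power norm

$$\delta^{2-\theta}\,\mathbb E_0\sum_{J\text{ thick}}|J|^\theta|x_J|^p.\tag{12}$$

Define $m_J$ by $d^{-m_J}<|J|\le d^{1-m_J}$. Then $e^{-m_J}<|J|^\theta\le e^{1-m_J}$.

*A code for the strips.* Take nested Poisson sets $\mathcal A_0\subset\mathcal A_1\subset\cdots$ in $\mathcal Y$, of intensities $d^m$, independent of the data. Let $J_m$ be the bounding box of $J\cap\mathcal A_m$. Considering each face separately gives $\mathbb E|J\setminus J_m|\le2d^{1-m}$.

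A tree partition of $\mathcal A_m$ into $k$ nonempty parts is determined by a tree shape, $k-1$ directions and the sizes $n_J$ of the parts. There are at most $4^{k-1}$ shapes. So the code lengths

$$\mathcal L_m=\sum_{J:\,n_J\ge1}\big(\log(8d)+2\log n_J\big)$$

satisfy $\sum e^{-\mathcal L_m}\le1$, summed over all choices of one partition for each $I$.

Put $i=m-m_J$. The expected contribution of $J$ to $\mathcal L_m$ is at most $C(i+2)\log d$ when $i\ge-1$. It is always at most $Cd^m|J|\log d$. After weighting by $e^{-m}$ and summing over $m\le m_*$, the thick strips contribute at most $CS\log d$. By (11), the thin strips contribute at most

$$C\log d\cdot u^{\theta-1}\,\mathbb E_0\sum_{J\text{ thin}}|J|\le\delta^{\theta-2}N^{\varepsilon+o(1)}(N\delta^2)^{-\theta}.$$

Since $N\delta^2\ge N^{3/5}$ and $\delta\le N^{-1/10}$, it follows that

$$\sum_{m=1}^{m_*}e^{-m}\big(\mathbb E_0\mathcal L_m+\log N\big)\le CS'\log d.\tag{13}$$

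*Fixed sets.* Define

$$\xi(E)=\frac1M\sum_q\min\Big\{\frac{\sup_{I'\subset I_q}W(I'\times E)^2}{|I_q|(|E|+u)},\ \log^{3/2}N\Big\}.$$

Because $N'|I_q|u\ge\log^{3/2}N$, Bernstein's maximal inequality gives each summand the tail bound $2e^{-cx}$. By independence, $\mathbb Ee^{M(c\xi(E)-1)}\le1$ for a smaller $c$. If $E$ is a box or a difference of nested boxes, (U1) makes the truncation inactive. Then $\mathsf A(E)^2=\delta(|E|+u)\xi(E)$.

Call $E$ *low* if $|E|\ge u$ and $\mathsf B(E)^2<c_2\delta|E|$. For small $c_2$, the central limit theorem shows that each term of $\mathsf B(E)^2$ exceeds $2c_2|I_q||E|$ with probability at least $3/4$. So a fixed set is low with probability at most $e^{-M/8}$.

*Selected sets.* Suppose $\mathbb Ee^{X_\omega}\le1$ for each $\omega$, and $\sum_\omega e^{-\mathcal L_\omega}\le1$. For any data-dependent choice $\hat\omega$, Jensen's inequality gives

$$\mathbb E_0(X_{\hat\omega}-\mathcal L_{\hat\omega})\le\log\mathbb E_0\sum_\omega e^{X_\omega-\mathcal L_\omega}\le2\log N.$$

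Apply this conditionally on the auxiliary sets, with $\omega$ ranging over the partitions of $\mathcal A_m$. The sets $I\times J_m$ are disjoint, so their noises are independent. At most $\mathcal L_m/\log d$ of them are nonempty. Take $X_\omega$ to be the sum over the nonempty parts of, in turn,

$$M(c\xi(J_m)-1),\qquad M(c\xi(J_m\setminus J_{m-1})-1),\qquad\tfrac M8\mathbf 1\{J_m\text{ low}\}-1.$$

With (13), this yields

$$\sum_{m=1}^{m_*}e^{-m}\,\mathbb E_0\sum_J\big(\xi(J_m)+\xi(J_m\setminus J_{m-1})\big)\le CS',\tag{14}$$

$$\sum_{m=1}^{m_*}e^{-m}\,\mathbb E_0\#\{J:J_m\text{ low}\}\le CS'/C_*.\tag{15}$$

*Chaining.* Call a thick strip *well sampled* if $|J\setminus J_{m_J+i}|\le d^{-i/2}|J|$ for all $i\ge4$. Given the data, this has probability at least $1/2$, by Markov's inequality. For such a strip put

$$J^\circ=J_{m_J+4},\qquad\rho_J=\mathsf A(J\setminus J^\circ)/\sqrt{\delta|J|}.$$

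Decompose $J\setminus J^\circ$ into the shells $J_m\setminus J_{m-1}$ with $m_J+5\le m\le m_*$ and the remainder $J\setminus J_{m_*}$. By (U1) and thickness, the remainder contributes $o(1)$ to $\rho_J$. Shell $m_J+i$ contributes at most $(2d^{-(i-1)/2}\xi)^{1/2}$. Cauchy–Schwarz gives

$$\rho_J^2\le Cd^{-2}\sum_{i=5}^{m_*-m_J}e^{-i}\,\xi(J_{m_J+i}\setminus J_{m_J+i-1})+o(1).$$

By (14), the expected sum of $|J|^\theta\rho_J^2$ over well-sampled strips is at most $Cd^{-2}S'$.

Now use $\mathsf A(J)\le\mathsf A(J^\circ)+\mathsf A(J\setminus J^\circ)$ and (14) again. Since $\mathsf A(J)$ does not depend on the auxiliary sets, dropping the restriction to well-sampled strips costs at most a factor 2. With $x^p\le1+x^2$ and (12),

$$\big\|\mathsf A(J)/|J|\big\|_p^p\le C\delta^{2-\theta}S'.$$

For the other direction, give a strip the weight $|J|^\theta$. Well-sampled strips have expected total weight at least $S/2$. By (15) and Markov's inequality, those with $J^\circ$ low or $\rho_J>\sqrt{c_2}/4$ have expected weight at most $C(1/C_*+d^{-2})S'$. This is at most $S'/4$ when $C_*$ and $d$ are large. Every other well-sampled strip satisfies

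$$\mathsf B(J)\ge\mathsf B(J^\circ)-\mathsf A(J\setminus J^\circ)\ge c\sqrt{\delta|J|}.$$

Hence $\big\|\mathsf B(J)/|J|\big\|_p^p\ge c\,\delta^{2-\theta}(S/2-S'/4)$. Comparing the two bounds proves the lemma. ∎

*Proof of Theorem 3.* Let $\mathcal F_{j,m}$, for $m\ge j$, be generated by the data and by the strips of level $j$ cut into dyadic pieces of length $2^{-m}$. Define

$$\Delta_{j,k}=\mathbb E[h\mid\mathcal F_{j,j+k+1}]-\mathbb E[h\mid\mathcal F_{j,j+k}].$$

Along a strip, $|\Delta_{j,k}|$ is constant on each of $2^k$ equal intervals.

Let $\mathsf A_\nu,\mathsf B_\nu$ be defined with $\nu$ in place of $W$. On a strip where $h_j$ has a zero,

$$|h_j|\le2\sum_{k<K}\max_I|\Delta_{j,k}|+2\mathsf A_\nu(J)/|J|.$$

On $I_q\times J$ we have $|\Delta_{j,K}|=\big|\int_{I\times J}\psi_q\,d\nu\big|/(2|J|)$. Since $p\le2$, this gives

$$\big\|\mathsf B_\nu(J)/|J|\big\|_p\le2M^{1/p}\|\Delta_{j,K}\|_p.$$

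By Cauchy–Schwarz, replacing $\nu$ by $W$ changes either norm in Lemma 6 by at most $\delta\|g\|_2$. By (8) and Hölder's inequality, the strips in (11) contribute $O(N^{-\theta/4+\varepsilon/2})$ to $\|h_j\|_p$. Lemma 6 therefore gives

$$\|h_j\|_p\le C\sum_{k\le K}2^{k/p}\|\Delta_{j,k}\|_p+O(N^{-\theta/5}).\tag{16}$$

By (10), the last term can be absorbed into the left side.

For fixed $k$,

$$\mathcal F_{j,j+k}\subset\mathcal F_{j,j+k+1}\subset\mathcal F_{j+1,j+k+1}.$$

So the $\Delta_{j,k}$ with $j\le n$ are among the differences of a martingale that ends in $h_n$. For $1<p\le2$ and any conditional expectation $\mathsf E$, Ricard and Xu [19] prove

$$\|\mathsf E\varphi\|_p^2+(p-1)\|\varphi-\mathsf E\varphi\|_p^2\le\|\varphi\|_p^2.$$

Iterating gives $\sum_{j\le n}\|\Delta_{j,k}\|_p^2\le2\|h_n\|_p^2$.

Let $\Sigma_n=\sum_{j\le n}\|h_j\|_p^2$, summed over the levels in use. Minkowski's inequality and (16) give

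$$\Sigma_n\le CM\|h_n\|_p^2=CM(\Sigma_n-\Sigma_{n-1}).$$

So $\Sigma_n$ grows by a factor at least $e^{1/(CM)}$ at each of at least $c\log N$ levels. By (10), it starts above a fixed multiple of $N^{-2\varepsilon}$. By (8), it ends at $O(N^\varepsilon\log N)$. Since $M\le2C_*\log d$, this is a contradiction when $c_1$ is small enough. ∎

**Corollary 3.** *If $s>1$ and $\log d<c(2s+1)$, no DET attains the minimax rate over $\mathcal H^s$.*

*Proof.* Apply Theorem 2 or Theorem 3 to $f(t)=\frac12+t$. ∎

## 5. DISCUSSION AND CONCLUSIONS

The two halves of the conjecture in [1] have opposite answers. On univariate data no DET improves on the histogram rate. With enough uninformative features a DET does improve on it, because it splits on those features. With one informative feature, using smoothness $s$ takes $e^{\Theta(s)}$ features in all, and no fixed number gives the parametric rate.

The lower bounds apply to every growing and pruning rule, including that of [1]. The upper bound concerns a globally optimized tree, and we do not claim that greedy splitting finds it. Its constants are very large and its training time is exponential in $d$, so it is not a practical method.

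Several questions remain open. We do not know the smallest $d$ for which the exponent exceeds $2/3$, or the constant in $\Theta(1/\log d)$. We do not claim that the exponent in Corollary 2 is optimal for $r\ge2$.
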